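\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cone}[1]{\overline{\Gamma}{}^{*}_{#1}}
\newcommand{\rcde}{r_{\mathrm{CDE}}}

\begin{document}

\title{Successive Local Omniscience with Helpers:\\ The Entropy Region and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies \emph{successive local omniscience with helpers} (SLOH), a two-round cooperative data exchange problem. Each of $n$ users holds a subset of $k$ packets and can broadcast to all the others. In the first round, a priority group must learn the packets that it collectively holds, and every user may transmit. In the second round, all users must learn all packets. The two sum-rates are minimized in this order, with arbitrarily fine packet splitting and vanishing error. If only the priority group may transmit in the first round, or if this group must learn all packets in that round, the problem is known to reduce to linear programming. We show that SLOH, which relaxes both models, contains the problem of characterizing the closure of the entropy region. For every nonnegative integer function $h$ on the nonempty subsets of an $m$-set, we construct an instance with $3\cdot 2^m$ users whose excess rate over one-round exchange is exactly the $\ell_\infty$ distance from $h$ to that closure. Consequently, already for $48$ users, the optimal rates are not piecewise linear in the packet counts, and linear codes are suboptimal over every finite field. For two priority users and an unrestricted number of helpers, we show, using a theorem of Yashfe, that it is undecidable whether the excess rate is zero.
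\end{abstract}

\section{Introduction}
A group of users attains \emph{omniscience} when each of them has learned the data of all the others~\cite{CN}. In \emph{cooperative data exchange} (CDE)~\cite{RSS}, the data are overlapping subsets of a set of packets, the users share a noiseless broadcast channel, and the cost is the total amount transmitted, called the sum-rate.

The optimal rates for CDE are determined by cut-set constraints and are achieved by linear codes~\cite{CW}. This remains true when some users are helpers, who transmit but need not decode, provided that the other users want all the packets~\cite{MPRGR}.

When some users should be served before the others, the exchange is divided into rounds. Two such models were introduced for two rounds in~\cite{SO} and~\cite{HYS}, and were extended to any number of nested groups by Heidarzadeh and Sprintson~\cite{HS}. In \emph{successive local omniscience} (SLO), the priority group first learns the packets that it collectively holds, and the other users stay silent meanwhile. In \emph{successive global omniscience} (SGO), the other users may help, but the priority group must learn every packet in the system. It was shown in~\cite{HS} that both problems are solved by a multi-objective linear program (MOLP). Efficient algorithms for SLO and for related successive schemes were later given in~\cite{LG,DSR}.

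In this work, we ask whether this theory survives when the priority group has the modest goal of SLO and the help available in SGO. We call the resulting problem \emph{successive local omniscience with helpers} (SLOH). Every protocol for SLO or SGO is a protocol for SLOH, the demands are still nested, and every transmission is still heard by everyone. Nevertheless, the answer is negative, even for two rounds.

\subsection{Our Contributions}
We determine the optimal rates of a family of two-round SLOH instances indexed by set functions $h$. The excess rate over CDE equals the $\ell_\infty$ distance from $h$ to the closure of the entropy region (Theorem~\ref{thm:distance}). It follows that, for $48$ users, there is no MOLP of the kind found in~\cite{HS}, and linear codes lose a constant fraction of the sum-rate. We then give a second family, with only two priority users, in which the excess rate is zero if and only if a given matroid is almost entropic (Theorem~\ref{thm:two}). By a theorem of Yashfe~\cite{Yashfe}, this property is undecidable. Our converses allow interaction, nonlinear codes and vanishing error, and our codes have zero error.

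The closest earlier results concern network coding. Chan and Grant~\cite{CG1} built, from a set function $h$, a directed network that is asymptotically solvable if and only if $h$ is almost entropic, and they obtained related hardness results for two nested sessions~\cite{CG2}. Li~\cite{Li} proved that the solvability of network coding is undecidable. We borrow from~\cite{CG1} the plan of testing each joint entropy from above and from below, and from~\cite{ERL} the device of adding a coded variable to a fresh packet. Those reductions can prescribe many separate demands or many private links of given capacities. SLOH has two demands and no links, and only two sums of rates are constrained. The main task here is to force the links and their capacities through the optimality of these two sums.

\section{Problem Setup}\label{sec:setup}
Let $N$ be a set of $n$ users and $X$ a set of $k$ packets. User $i$ holds $X_i\subseteq X$, where $\bigcup_i X_i=X$, and the placement is known to all. A set $N_1\subsetneq N$ of $n_1\geq 2$ \emph{priority users} is given, and $X^{(1)}\triangleq\bigcup_{i\in N_1}X_i$. The other users are the \emph{helpers}. We use the same symbol for a set of packets and for its contents, and $|B|$ is the number of packets in $B$.

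In a \emph{protocol}, each packet consists of $\tau$ chunks from a finite field $\mathbb{F}$, and all chunks are independent and uniform. The users broadcast finitely many messages, whose senders and lengths are fixed in advance. Each message is an arbitrary function of its sender's packets and the earlier messages. The protocol is \emph{linear} if all these functions are $\mathbb{F}$-linear. An initial segment $F=(F_1,F_2,\dots)$ of the messages forms the first round, and the rest form the second round. Each $i\in N_1$ must recover $X^{(1)}$ from $(X_i,F)$, and each $i\in N$ must recover $X$ after the second round. The \emph{sum-rate} of a round is the number of chunks sent in it, divided by $\tau$. (Randomization does not help, since the random choices can be fixed without increasing the error probability.)

A pair $(r_1,r_2)$ is \emph{achievable} if there is a sequence of protocols, with any $\tau$ and $\mathbb{F}$, whose error probabilities tend to $0$ and whose sum-rates have upper limits at most $r_1$ and $r_2$. The achievable pairs form a closed set. As in~\cite{HS}, the rounds are optimized in order: $r^{(1)}$ is the least $r_1$ in an achievable pair, and $r^{(2)}$ is the least $r_2$ such that $(r^{(1)},r_2)$ is achievable. Let $\rcde$ be the least total sum-rate when the first-round requirement is dropped. The (unnormalized) \emph{excess rate} is
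\[
\Delta\triangleq r^{(1)}+r^{(2)}-\rcde\geq 0 .
\]

A small example shows what the helpers add. Let the two priority users hold $\{u\}$ and $\{u'\}$, and let two helpers hold $\{u,y\}$ and $\{u',y\}$. In SLO, the packets $u$ and $u'$ are sent first, and $y$ costs a third transmission. In SLOH, the helpers can send $u+y$ and $u'+y$, after which everyone is omniscient. The packet $y$ travels for free as a \emph{mask}, but only because the two helpers use the same mask. Our constructions turn such agreements into arbitrary constraints on entropies.

Let $[m]\triangleq\{1,\dots,m\}$. The \emph{entropy function} of finitely valued random variables $Z_1,\dots,Z_m$ maps each nonempty $S\subseteq[m]$ to the entropy, in bits, of $Z_S\triangleq(Z_j)_{j\in S}$. The set of all entropy functions is the \emph{entropy region}. Its closure $\cone{m}$ is a convex cone~\cite{ZY}, whose members are called \emph{almost entropic}. Note that $S\mapsto H(Z_S|Z')$ is almost entropic for any finitely valued $Z'$, since it is an average of entropy functions. For a function $h$ on the nonempty subsets of $[m]$, let
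\[
d(h)\triangleq\min_{g\in\cone{m}}\ \max_{S}\ |g(S)-h(S)| .
\]

\section{Arbitrary Problem Instances}\label{sec:arbitrary}
Fix integers $m,K\geq1$ and a function $h$ from the nonempty subsets of $[m]$ to $\{0,1,\dots,K\}$. Below, $S$ ranges over these subsets. Let $\mu\triangleq(2m+1)K$. The instance $\mathcal{I}(h,K)$ has the following disjoint blocks of packets:
\begin{center}
\begin{tabular}{ll}
\hline
Blocks & Packets in each block\\
\hline
$P,\ Q,\ W$ & $K$\\
$Y_0,Y_1,\dots,Y_m$ & $2K$\\
$U_0$, and $U_S$ for each $S$ & $\mu$\\
$V_S$ for each $S$ & $\mu+h(S)-2K|S|$\\
\hline
\end{tabular}
\end{center}
Let $Y_S\triangleq\bigcup_{j\in S}Y_j$ and $Y\triangleq Y_0\cup Y_{[m]}\cup W\cup Q$, so that $|Y|=\mu+3K$. Let $Q_S$ consist of $K-h(S)$ packets of $Q$. The users are $a_0$, $b_0$, $z$, and $a_S,b_S,c_S$ for each $S$. They hold
\begin{align*}
X_{a_0}&=P\cup U_0, & X_{a_S}&=P\cup U_S\cup V_S,\\
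X_{b_0}&=U_0\cup Y, & X_{b_S}&=X_{a_S}\cup Y_S,\\
X_{z}&=P\cup Y\cup{\textstyle\bigcup_S}V_S, & X_{c_S}&=U_0\cup Y_S\cup Q_S .
\end{align*}
The priority users are $a_0$ and all $a_S$. Thus $n=3\cdot2^m$, $n_1=2^m$ and $X^{(1)}=X\setminus Y$. Let $D\triangleq k-\mu-4K$ be the number of packets outside $P\cup Y$.

\begin{theorem}\label{thm:distance}
For the instance $\mathcal{I}(h,K)$,
\[
r^{(1)}=D,\qquad r^{(2)}=3K+d(h),\qquad \rcde=D+3K .
\]
In particular, $\Delta=d(h)$.
\end{theorem}

Informally, the block $V_S$ acts as a private link of limited capacity from $z$ to $b_S$. This bounds the entropy of a certain tuple $Z_S$ from above. The user $c_S$ finishes on time only if the same entropy is large.

An instance is described by the numbers $k_T$, $T\subseteq N$, of packets held by exactly the users in $T$. For fixed groups, the instance enters the MOLPs of~\cite{HS} only through right-hand sides that are linear in $(k_T)$. Each optimal value of such a program is attained at a basic solution, so it always equals one of finitely many linear functions of $(k_T)$. This is impossible for SLOH, however many auxiliary variables and constraints are used.

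\begin{corollary}\label{cor:nolp}
For $n=48$ and $n_1=16$, there is no finite family of affine functions of $(k_T)$ such that $r^{(2)}$ equals one of them on every instance.
\end{corollary}

\begin{corollary}\label{cor:linear}
For every integer $t\geq1$, there is an instance with $n=48$, $n_1=16$, $k=O(t)$ and $\Delta=0$ such that every pair $(r^{(1)},r_2)$ achieved by linear protocols, over any finite fields, has $r_2\geq r^{(2)}+t/10$.
\end{corollary}

Note also that $d(th)=t\,d(h)$. An algorithm that estimates $r^{(2)}$ to within one packet on all instances would therefore compute $d(h)$ to any precision. In particular, it would let us enumerate the matroids that are not almost entropic. The existence of such an enumeration is stated as a conjecture in~\cite[Sec.~10]{KT}, and we do not settle it.

\section{Two Priority Users}\label{sec:two}
In this section, the priority group is as small as possible. Let $\mathcal{M}$ be a matroid on $[m]$ without loops, with rank function $h$ and rank $\nu\geq1$. For each circuit $C$, choose an element $o_C\in C$ and let $C^-\triangleq C\setminus\{o_C\}$. Let $\mathcal{M}^+$ be obtained from $\mathcal{M}$ by adding, for each circuit $C$ of $\mathcal{M}$, a new element $e_C$ parallel to $o_C$. Denote its ground set by $E$, and let $\lambda\triangleq|E|$.

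The instance $\mathcal{J}(\mathcal{M})$ has three packets $u_j,u'_j,y_j$ for each $j\in E$, blocks $Y_0$ and $P$ of $\nu$ packets each, and blocks $Q$ and $Q'$ of $\lambda+\nu$ packets each. For $S\subseteq E$, write $u_S\triangleq\{u_j:j\in S\}$, and define $u'_S$ and $y_S$ likewise. Let $U\triangleq u_E$ and $U'\triangleq u'_E$. The users are listed below, where $C$ ranges over the circuits of $\mathcal{M}$ and $J$ over the bases of $\mathcal{M}^+$:
\begin{center}
\begin{tabular}{ll}
\hline
User & Packets\\
\hline
$a$ & $U,\ P$\\
$a'$ & $U',\ P$\\
$b$ & $u_{[m]},\ y_{[m]},\ Y_0,\ Q$\\
$b'$ & $u'_{[m]},\ y_{[m]},\ Y_0,\ Q'$\\
$b_C$ & $u_{C^-},\ y_{C^-},\ u_{e_C},\ y_{e_C},\ Q$\\
$b'_C$ & $u'_{e_C},\ y_{e_C},\ y_{o_C},\ Q'$\\
$c_J$ & $U,\ y_J$\\
$z$ & all packets outside $U\cup U'$\\
\hline
\end{tabular}
\end{center}
The priority users are $a$ and $a'$. Their only goal in the first round is to exchange $U$ and $U'$.

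\begin{theorem}\label{thm:two}
For the instance $\mathcal{J}(\mathcal{M})$, we have $r^{(1)}=2\lambda$ and $\rcde=k-\lambda-\nu$. Moreover, $\Delta=0$ if and only if $h$ is almost entropic.
\end{theorem}

Yashfe~\cite[Theorem~1 and the statement following it]{Yashfe} proved that no algorithm decides whether the rank function of a given finite matroid is almost entropic. Deleting loops does not affect this property, it is trivial in rank $0$, and $\mathcal{J}(\mathcal{M})$ is computable from $\mathcal{M}$. Theorem~\ref{thm:two} thus gives the following result.

\begin{corollary}\label{cor:undecidable}
For two-round SLOH instances with $n_1=2$ and unrestricted $n$, no algorithm decides whether $\Delta=0$. Nor does any algorithm decide whether a given pair of integers is achievable, or approximate $\Delta$ within a multiplicative factor.
\end{corollary}

In contrast, the excess rates of SLO and SGO are rational numbers that can be computed from the MOLPs of~\cite{HS}.

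\section{Proofs}\label{sec:proofs}
The proof of each theorem has a feasibility part (Lemmas~\ref{lem:feas1} and~\ref{lem:feas2}) and an optimality part (Lemmas~\ref{lem:opt1} and~\ref{lem:opt2}). We begin with three standard tools.

For the optimality parts, fix a sequence of protocols achieving $(r_1,r_2)$. We measure entropy in packets, i.e., we divide it by $\tau\log|\mathbb{F}|$. Following~\cite{CN}, let $\rho_T$ be the sum of $H(F_t|F_{<t})$ over the first-round messages sent by users in $T\subseteq N$. The finitely many numbers $\rho_T$ and $H(B,F)$, $B\subseteq X$, lie in $[0,k]$, so they converge along a subsequence. Hereafter, $\rho_T$ and all information quantities formed from $F$ and sets of packets denote these limits.

\begin{lemma}\label{lem:transcript}
Let $B\subseteq X$ and $B'\subseteq X^{(1)}$.
\begin{enumerate}
\item[(i)] $H(F)=\rho_N\leq r_1$. If $T$ contains every user who holds a packet outside $B$, then $H(F|B)\leq\rho_T$, or equivalently, $I(B;F)\geq\rho_{N\setminus T}$.
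\item[(ii)] If $B\supseteq X_i$ for some $i\in N_1$ and $B\cap B'=\emptyset$, then $H(B'|B,F)=0$ and $H(F|B)=|B'|+H(F|B,B')$.
\item[(iii)] If some priority user holds no packet of $B'$, and $T$ contains every user who holds a packet of $B'$, then $\rho_T\geq|B'|$.
\item[(iv)] $H(X_i|F)\geq k-r_1-r_2$ for all $i\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the chain rule, since a message sent from outside $T$ is a function of $B$ and the earlier messages. In (ii), the first equality is Fano's inequality. It gives $I(B';F|B)=|B'|$, which is the second equality. Part (iii) follows from (i) and (ii) with $B=X\setminus B'$. For (iv), we have $H(X|F)\geq k-r_1$, and Fano's inequality gives $H(X|X_i,F)\leq r_2$.
\end{proof}

Fano's inequality also gives
\begin{equation}\label{eq:cde}
\rcde\geq k-|X_i|,\qquad\forall i\in N .
\end{equation}

For the feasibility parts, the chunks are bits, addition is modulo $2$, and logarithms are binary. Let $B$ be a set of packets that are all held by one user $z$. A \emph{masked broadcast over $B$} is a sequence of messages that consists of each packet outside $B$, sent once, with a function of $B$ added to it. This function is the \emph{mask} of the packet. The \emph{view} of user $i$ consists of $X_i\cap B$ and the masks of the packets in $X_i\setminus B$. It is a function of $B$, and user $i$ knows it after the broadcast. Recall that a variable has \emph{min-entropy} at least $s$ if none of its values has probability above $2^{-s}$. The next lemma is a coloring argument in the manner of~\cite{Wit}.

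\begin{lemma}\label{lem:finish}
Suppose that every view in a masked broadcast over $B$ has min-entropy at least $\gamma\tau$. Then one more message, of at most $(|B|-\gamma)\tau+\log n+1$ bits, makes all users omniscient with zero error.
\end{lemma}

\begin{proof}
Join two values of $B$ if they give the same view to some user. The degrees in this graph are at most $n(2^{(|B|-\gamma)\tau}-1)$, so it has a proper coloring with at most $n2^{(|B|-\gamma)\tau}$ colors. User $z$ sends the color of $B$. Each user finds $B$ from its view and the color, and then removes all the masks.
\end{proof}

The last tool is the type-class construction of~\cite{CY}. For a set $\Omega$ of $m$-tuples, let $\Omega_S$ be its projection on the coordinates in $S$.

\begin{lemma}\label{lem:types}
Let $g\in\cone{m}$ and $\eta>0$. For all large $\tau$, there is a finite nonempty set $\Omega$ of $m$-tuples such that, for every nonempty $S\subseteq[m]$, all fibers of $\Omega\to\Omega_S$ have the same size and $\bigl|\log|\Omega_S|-\tau g(S)\bigr|\leq\eta\tau$.
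\end{lemma}

\begin{proof}
Choose a distribution whose entropy function $g'$ is within $\eta/2$ of $g$. Let $\Omega$ be the set of $m$-tuples of length-$\tau$ sequences of a given joint type, where the type tends to this distribution as $\tau\to\infty$. The permutations of the $\tau$ positions act transitively on $\Omega$, so the fibers have equal sizes. Each $\Omega_S$ is a type class, so $\log|\Omega_S|=\tau g'(S)+o(\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:distance}}
The constant function $K/2$ is the entropy function of $m$ identical variables. Hence $d(h)\leq K/2$. Since the set of achievable pairs is closed, the theorem follows from the next two lemmas.

\begin{lemma}\label{lem:feas1}
For $\mathcal{I}(h,K)$, the pair $(D,3K+\epsilon)$ is achievable for every rational $\epsilon$ with $d(h)<\epsilon<K$. Moreover, $\rcde=D+3K$.
\end{lemma}

\begin{proof}
Let $\eta\triangleq(\epsilon-d(h))/2$, and take $\tau$ large with $\epsilon\tau$ an integer. Applying Lemma~\ref{lem:types} to a point of $\cone{m}$ nearest to $h$, we obtain $\Omega$ with
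\begin{equation}\label{eq:sizes}
\bigl|\log|\Omega_S|-\tau h(S)\bigr|\leq(\epsilon-\eta)\tau,\qquad\forall S .
\end{equation}
In particular, $|\Omega|\leq2^{2K\tau}$, and we may label the values of each coordinate by distinct strings of $2K\tau$ bits.

For each $S$, choose a uniformly random binary matrix $A_S$ with $(h(S)+\epsilon)\tau$ rows and $2K|S|\tau$ columns. Call $\omega\in\Omega$ \emph{good} if, for every $S$, no other member of $\Omega_S$ has the same image under $A_S$ as $\omega_S$. By~\eqref{eq:sizes} and the union bound, a given $\omega$ fails to be good with probability at most $2^{m-\eta\tau}$. Fix matrices for which at least half of $\Omega$ is good.

Let $Z=(Z_1,\dots,Z_m)$ be a function of $Y_0$ that spreads the $2^{2K\tau}$ values of $Y_0$ as evenly as possible over the good tuples. Then $A_SZ_S$ determines $Z_S$. Each tuple has probability at most $4/|\Omega|$, so $Z_S$ has min-entropy at least
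\begin{equation}\label{eq:minent}
\log|\Omega_S|-2\geq(h(S)-\epsilon)\tau .
\end{equation}
Let $W'$ be the first $(K-\epsilon)\tau$ bits of $W$, and $P'$ the first $\epsilon\tau$ bits of $P$. Define $M_j\triangleq Y_j+Z_j$ for $j\in[m]$, $M_S\triangleq(M_j)_{j\in S}$, and
\begin{align*}
M&\triangleq(M_1,\dots,M_m,W',P'),\\
L_S&\triangleq\bigl((M_j)_{j\notin S},\,W',\,A_SM_S\bigr).
\end{align*}
The string $M$ has $\mu\tau$ bits. It is uniform and independent of $(Y_0,Q)$. The string $L_S$ has $|V_S|\tau$ bits and is a function of $M$.

The first round has three steps.
\begin{enumerate}
\item User $z$ sends $V_S+L_S$ for every $S$.
\item User $b_S$ recovers $L_S$ and computes $A_SM_S+A_SY_S=A_SZ_S$. From this it finds $Z_S$, then $M_S$, and then $M$. It sends $U_S+M$.
\item User $b_0$ sends $U_0+M$, except for the last $\epsilon\tau$ bits, which involve only $U_0$ and $P'$ and are sent by $a_0$.
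\end{enumerate}
The sum-rate is $D$. Each priority user holds $U_0$ or some $U_S$, so it learns $M$. It then knows every mask and recovers $X^{(1)}$.

This is a masked broadcast over $B=P\cup Y$, where $|B|=\mu+4K$. The views of $a_0$, $a_S$ and $b_S$ determine $(M_1,\dots,M_m,W',P)$, which is a uniform string of $(\mu+K-\epsilon)\tau$ bits. The views of $b_0$ and $z$ contain $Y$. The view of $c_S$ determines the independent variables $M$, $Z_S$ and $Q_S$. By~\eqref{eq:minent}, its min-entropy is at least
\[
\bigl(\mu+(h(S)-\epsilon)+(K-h(S))\bigr)\tau=(\mu+K-\epsilon)\tau .
\]
Lemma~\ref{lem:finish} with $\gamma=\mu+K-\epsilon$ now gives a second round of sum-rate at most $3K+\epsilon+O(1/\tau)$.

Finally, consider CDE. By~\eqref{eq:cde} for $a_0$, we have $\rcde\geq D+3K$. For the reverse inequality, we use another masked broadcast over $P\cup Y$. User $z$ masks $V_S$ with $|V_S|$ distinct packets of $Y\setminus Y_S$. Then $b_S$ knows $\mu+h(S)$ packets of $Y$, and it masks $U_S$ with $\mu$ of them. User $b_0$ masks $U_0$ with $(Y_1+Y_0,\dots,Y_m+Y_0,W)$. The views of $a_0$, $a_S$ and $b_S$ contain $P$ and an independent uniform mask of $\mu$ packets. The view of $c_S$ determines the mask of $U_0$ and the independent block $Y_0$. The remaining views contain $Y$. Lemma~\ref{lem:finish} with $\gamma=\mu+K$ gives $\rcde\leq D+3K$.
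\end{proof}

\begin{lemma}\label{lem:opt1}
For $\mathcal{I}(h,K)$, we have $r^{(1)}\geq D$. For any sequence of protocols achieving $(D,3K+\epsilon)$, where $\epsilon$ is real, the function
\[
g(S)\triangleq H(Y_S|P,U_0,F)
\]
is almost entropic and satisfies $|g(S)-h(S)|\leq\epsilon$ for all $S$. In particular, $\epsilon\geq d(h)$.
\end{lemma}

\begin{proof}
Let $T_0$ consist of $a_0$, $b_0$ and all $c_S$, and let $T_1\triangleq N\setminus T_0$. The block $U_0$ is held only within $T_0$, and the users $a_S$ hold none of it. The $D-\mu$ packets of $\bigcup_S(U_S\cup V_S)$ are held only within $T_1$, and $a_0$ holds none of them. By Lemma~\ref{lem:transcript}(iii), $\rho_{T_0}\geq\mu$ and $\rho_{T_1}\geq D-\mu$. Hence $r^{(1)}\geq D$.

Now suppose that $(D,3K+\epsilon)$ is achieved. Then $\rho_{T_1}=D-\mu$, and Lemma~\ref{lem:transcript}(iv) gives
\begin{equation}\label{eq:view}
H(X_i|F)\geq\mu+K-\epsilon,\qquad\forall i\in N .
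\end{equation}
The function $g$ is a limit of positive multiples of conditional entropy functions, so it belongs to $\cone{m}$.

First, we bound $g$ from above. The block $U_S$ is held only by $a_S$ and $b_S$, so $\rho_{\{a_S,b_S\}}\geq\mu$ by Lemma~\ref{lem:transcript}(iii). Since $X_{a_S}\subseteq X_{b_S}$, Lemma~\ref{lem:transcript}(i) gives $I(X_{b_S};F)\geq\mu$. Also, $H(U_0|X_{b_S},F)=0$ by Lemma~\ref{lem:transcript}(ii). Therefore
\begin{align*}
H(P,U_0,Y_S|F)&\leq H(X_{b_S}|F)\\
&\leq|X_{b_S}|-\mu=\mu+K+h(S).
\end{align*}
Subtracting~\eqref{eq:view} for $i=a_0$ yields $g(S)\leq h(S)+\epsilon$.

Next, we bound $g$ from below. By~\eqref{eq:view} for $i=c_S$,
\[
H(Y_S|U_0,F)\geq\mu+K-\epsilon-|U_0|-|Q_S|=h(S)-\epsilon .
\]
It thus suffices to show that $I(P;Y|U_0,F)=0$. Since $P$, $Y$ and $U_0$ are independent,
\begin{align}
I(P;Y|U_0,F)={}&H(F|U_0,P)+H(F|U_0,Y)\nonumber\\
&-H(F|U_0)-H(F|U_0,P,Y).\label{eq:cmi}
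\end{align}
In each protocol of the sequence, expand the first three terms by the chain rule. The message $F_t$ contributes
\begin{multline*}
H(F_t|F_{<t},U_0,P)+H(F_t|F_{<t},U_0,Y)\\
-H(F_t|F_{<t},U_0).
\end{multline*}
The last entropy is at least as large as each of the first two, so the contribution is at most the smaller of the first two. If the sender is in $T_0$, its packets lie in $U_0\cup P$ or in $U_0\cup Y$, and the contribution is at most $0$. Otherwise, it is at most $H(F_t|F_{<t})$. The first three terms of~\eqref{eq:cmi} therefore total at most $\rho_{T_1}=D-\mu$. On the other hand, Lemma~\ref{lem:transcript}(ii) for $a_0$ gives $H(F|U_0,P,Y)\geq D-\mu$. Hence~\eqref{eq:cmi} vanishes, and $g(S)\geq h(S)-\epsilon$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:nolp} and~\ref{cor:linear}}
Both proofs use $m=4$, for which $n=48$ and $n_1=16$.

\begin{proof}[Proof of Corollary~\ref{cor:nolp}]
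Suppose that such a family exists. The numbers $k_T$ of $\mathcal{I}(h,K)$ depend on how the sets $Q_S$ are chosen, and we take them to be initial segments of $Q$. Then $(k_T)$ is a linear function of $(h,K)$ for each of the finitely many orderings of the values $h(S)$. By Theorem~\ref{thm:distance}, $d(h)$ equals one of finitely many affine functions of $(h,K)$ at every admissible integer point.

Replace $(h,K)$ by $(th,tK)$. One of these functions occurs for infinitely many $t$, so by homogeneity we may discard the constant terms. By homogeneity and continuity, $d$ then agrees at each point of the cube $[0,1]^{15}$ with one of finitely many affine functions. Keep those that agree with $d$ on a set with nonempty interior. The closed sets on which they agree with $d$ cover a dense subset of the cube, and hence all of it. Since $d$ is convex, each of them is at most $d$ on the cube. Thus $d$ is their maximum, and its zero set $\cone{4}\cap[0,1]^{15}$ is a polytope. This polytope generates $\cone{4}$, which contradicts the theorem of Mat\'u\v{s}~\cite{Matus} that $\cone{4}$ is not polyhedral.
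\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Ingleton's inequality,
\begin{multline*}
g(12)+g(13)+g(14)+g(23)+g(24)\\
\geq g(1)+g(2)+g(34)+g(123)+g(124),
\end{multline*}
holds for the rank function of any four subspaces of a vector space, and fails for some entropy function~\cite{HRSV}. The cone $\cone{4}$ has nonempty interior, since it contains the $15$ linearly independent functions $S\mapsto\min\{1,|S\cap S'|\}$, $\emptyset\neq S'\subseteq[4]$. Its rational points are therefore dense in it. After scaling, some integer point $h\in\cone{4}$ violates the inequality by at least $1$. Let $K=\max_Sh(S)$, and consider $\mathcal{I}(th,tK)$. This instance has $O(t)$ packets, and $\Delta=0$.

In a linear protocol, $H(Y_S|P,U_0,F)$ is proportional to the rank of the linear forms in $Y_S$ modulo those in $(P,U_0,F)$. So, for linear protocols, the function $g$ of Lemma~\ref{lem:opt1} satisfies Ingleton's inequality. It lies within $\epsilon=r_2-r^{(2)}$ of $th$, and the inequality has ten terms. Hence $10\epsilon\geq t$.
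\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
Let $T$ be the set of users who hold a packet of $U$, namely $a$, $b$, all $b_C$ and all $c_J$. Let $T'$ be the corresponding set for $U'$, namely $a'$, $b'$ and all $b'_C$. These sets are disjoint, and Lemma~\ref{lem:transcript}(iii) gives
\begin{equation}\label{eq:sides}
\rho_T\geq\lambda,\qquad\rho_{T'}\geq\lambda .
\end{equation}
Since $U$ and $U'$ can be sent uncoded, $r^{(1)}=2\lambda$.

All masked broadcasts below are over $B=X_z$, where $|B|=k-2\lambda$. Every user other than $a$, $a'$ and the $c_J$ holds $Q$ or $Q'$, so its view always has min-entropy at least $(\lambda+\nu)\tau$.

For CDE, let $b$ and the $b_C$ mask the packets of $U$ with distinct packets of $Q$, and let $b'$ and the $b'_C$ mask those of $U'$ with distinct packets of $Q'$. The views of $a$, $a'$ and each $c_J$ then consist of $\lambda+\nu$ distinct packets. Lemma~\ref{lem:finish} and~\eqref{eq:cde} for $a$ give $\rcde=k-\lambda-\nu$. Consequently, $\Delta=0$ if and only if the pair
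\begin{equation}\label{eq:pair}
(2\lambda,\ k-3\lambda-\nu)
\end{equation}
is achievable. The next two lemmas complete the proof.

\begin{lemma}\label{lem:feas2}
If $h$ is almost entropic, then~\eqref{eq:pair} is achievable.
\end{lemma}

\begin{proof}
Let $s$ be the number of circuits of $\mathcal{M}$. Fix $0<\delta<1$, let $\eta\triangleq\delta/(2s+2)$, and apply Lemma~\ref{lem:types} to $(1-\delta)h$. Then $|\Omega|\leq2^{\nu\tau}$. Let $\omega$ be a function of $Y_0$ that is spread as evenly as possible over $\Omega$, so that each tuple has probability at most $2/|\Omega|$.

For a circuit $C$, we have $h(C)=h(C^-)$. Each member of $\Omega_{C^-}$ therefore has $|\Omega_C|/|\Omega_{C^-}|\leq2^{2\eta\tau}$ extensions in $\Omega_C$. Let $\sigma_C$ be the index of $\omega_C$ among the extensions of $\omega_{C^-}$. For $j\in[m]$, let $Z_j$ be an injective encoding of $\omega_j$ together with all $s$ indices $\sigma_C$. For large $\tau$, this fits in $\tau$ bits, because $1-\delta+\eta+2s\eta<1$. Since $\mathcal{M}$ has no loops, $C^-$ is nonempty, and so $Z_{C^-}$ determines $Z_{o_C}$ exactly.

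Put $Z_{e_C}\triangleq Z_{o_C}$. Replacing each $e_C$ by $o_C$ turns a basis $J$ of $\mathcal{M}^+$ into a basis of $\mathcal{M}$. Hence $Z_J$ has min-entropy at least $((1-\delta)\nu-\eta)\tau-1$. Let $M_j\triangleq y_j+Z_j$ for $j\in E$. The tuple $M\triangleq(M_j)_{j\in E}$ is uniform and independent of $(Y_0,P)$. The first round is as follows.
\begin{enumerate}
\item For each $j\in[m]$, user $b$ sends $u_j+M_j$, and user $b'$ sends $u'_j+M_j$.
\item User $b_C$ recovers $Z_{C^-}$ from the messages of $b$, computes $Z_{e_C}$, and sends $u_{e_C}+M_{e_C}$.
\item User $b'_C$ sends $u'_{e_C}+y_{e_C}+y_{o_C}$, which equals $u'_{e_C}+M_{e_C}+M_{o_C}$.
\end{enumerate}
The sum-rate is $2\lambda$. The mask of $U$ is $M$, and the mask of $U'$ is an invertible function of $M$. So $a$ and $a'$ both learn $M$, and then each other's packets.

The views of $a$ and $a'$ determine $(M,P)$, and the view of $c_J$ determines $(M,Z_J)$. Lemma~\ref{lem:finish} thus applies with $\gamma=\lambda+(1-\delta)\nu-\eta-1/\tau$. Letting $\tau\to\infty$ and then $\delta\to0$ proves the lemma.
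\end{proof}

\begin{lemma}\label{lem:opt2}
If~\eqref{eq:pair} is achievable, then $h$ is almost entropic.
\end{lemma}

\begin{proof}
First, we identify users who must be silent. Since $\rho_N\leq2\lambda$, the bounds~\eqref{eq:sides} give $\rho_T=\rho_{T'}=\lambda$ and $\rho_{\{z\}}=0$. By Lemma~\ref{lem:transcript}(iv), $H(X_i|F)\geq\lambda+\nu$ for all $i$. The users $a$, $a'$ and $c_J$ hold exactly $\lambda+\nu$ packets each. Using Lemma~\ref{lem:transcript}(i), we conclude that
\begin{equation}\label{eq:silent}
I(X_i;F)=0\ \text{ and }\ \rho_{\{i\}}=0,\quad\text{for } i=a,\,a',\,c_J .
\end{equation}

Next, we show that the first round does not involve $P$, $Q$ or $Q'$. The block $P$ is held only by $a$, $a'$ and $z$, so $H(F|X\setminus P)=0$ by Lemma~\ref{lem:transcript}(i). The packets of $U\cup Q$ are held only within $T\cup\{z\}$. By Lemma~\ref{lem:transcript}(ii) for $a'$ and Lemma~\ref{lem:transcript}(i),
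\[
\lambda+H(F|X\setminus Q)=H\bigl(F|X\setminus(U\cup Q)\bigr)\leq\lambda .
\]
Hence $H(F|X\setminus Q)=0$, and in the same way $H(F|X\setminus Q')=0$. Let $X^\circ\triangleq X\setminus(P\cup Q\cup Q')$. By the chain rule and the independence of the packets,
\[
I(P,Q,Q';F|X^\circ)\leq\sum_{B\in\{P,Q,Q'\}}I(B;F|X\setminus B)=0 .
\]
Thus $I(P,Q,Q';X^\circ,F)=0$. It follows from Lemma~\ref{lem:transcript}(i) that
\begin{equation}\label{eq:core}
I(X_i\cap X^\circ;F)=I(X_i;F)\geq\rho_{\{i\}},\qquad\forall i\in N .
\end{equation}
It also follows that $H(U'|U,F)=H(U'|U,P,F)=0$, and likewise $H(U|U',F)=0$. We may therefore define an almost entropic function on $E$ by
\[
g(S)\triangleq H(y_S|U,F)=H(y_S|U',F).
\]

We now compute $g$. By~\eqref{eq:silent} for the users $c_J$,
\begin{equation}\label{eq:indep}
g(S)=|S|\quad\text{for every $S$ independent in $\mathcal{M}^+$}.
\end{equation}
Take a circuit $C$ of $\mathcal{M}$, and let $S=C^-\cup\{e_C\}$. Apart from $b_C$, the only users who hold $u_{e_C}$ are $a$ and the $c_J$. By Lemma~\ref{lem:transcript}(iii) and~\eqref{eq:silent}, $\rho_{\{b_C\}}\geq1$. So~\eqref{eq:core} gives $H(u_S,y_S|F)\leq2|C|-1$, while~\eqref{eq:silent} for $a$ gives $H(u_S|F)=|C|$. Hence
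\[
g(C^-\cup\{e_C\})\leq H(y_S|u_S,F)\leq|C|-1 .
\]
Similarly, $u'_{e_C}$ is held only by $b'_C$ and $a'$, so $\rho_{\{b'_C\}}\geq1$. Thus $H(u'_{e_C},y_{e_C},y_{o_C}|F)\leq2$, while $H(u'_{e_C}|F)=1$. Hence $g(\{e_C,o_C\})\leq1$. By monotonicity, submodularity and~\eqref{eq:indep},
\begin{align}
g(C)&\leq g(C^-\cup\{e_C\})+g(\{e_C,o_C\})-g(\{e_C\})\nonumber\\
&\leq|C|-1 .\label{eq:circuit}
\end{align}

Lastly, take a nonempty $S\subseteq[m]$ and a maximal independent subset $S_0$ of $S$. Each $j\in S\setminus S_0$ lies in a circuit $C\subseteq S_0\cup\{j\}$. By~\eqref{eq:indep} and~\eqref{eq:circuit}, $g(C)=g(C\setminus\{j\})$. By submodularity, adding $j$ to any superset of $S_0$ does not increase $g$. Therefore $g(S)=g(S_0)=|S_0|=h(S)$. So $h$ is the restriction of $g$ to $[m]$, and it is almost entropic.
\end{proof}

\end{document}
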